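# A monotone projection algorithm that is stable under persistent errors without demiclosedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary family of closed generalized asymptotically quasi-φ-nonexpansive mappings and monotone equilibrium problems that has a common solution. The space is reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. We construct a monotone projection algorithm which evaluates the operators at rounded iterates. It is given upper bounds for the asymptotic constants and for the errors in the computed powers and resolvents. When the errors vanish, it converges strongly to the generalized projection of the starting point onto the solution set. When they persist, all late iterates still lie within any prescribed distance of that solution, provided that the minimization steps and finitely many evaluations are accurate enough. The accuracy required depends on the problem. No demiclosedness, asymptotic regularity or boundedness is assumed. We also prove that, if the evaluation points are perturbed as well, no deterministic method is stable for all closed quasi-nonexpansive mappings of the unit ball of ℓ².

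**Keywords:** equilibrium problem, fixed point, generalized projection, inexact evaluation, stability.

## 1. Introduction

Many convex feasibility problems ask for a common solution of fixed point equations and equilibrium problems. In infinite-dimensional spaces, strong convergence is often obtained by projecting a fixed starting point onto outer approximations of the solution set. This idea goes back to Haugazeau [5]. Its monotone, or shrinking, form is due to Takahashi, Takeuchi and Kubota [14]; see [9] for Banach spaces. The shrinking form works for mappings that are merely closed, as Bauschke, Chen and Wang [2] have emphasized.

Qin, Bin Dehaish, Latif and Cho [12, Theorem 3.1] gave a strong convergence theorem of this kind for arbitrary families of equilibrium problems and closed generalized asymptotically quasi-φ-nonexpansive mappings. Their space is uniformly smooth and strictly convex and has the Kadec–Klee property. Their mappings are uniformly asymptotically regular, and their solution set is bounded. Every operator and every projection is computed exactly.

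Errors in shrinking projection methods have been studied by Kimura [8] and by Ibaraki and Saejung [7]; see also [6]. These authors allow nonsummable errors in the projections. They estimate the asymptotic residual and obtain strong convergence when the errors vanish. Recently Uba [16] allowed vanishing errors in the Fejér inequality, in uniformly convex and uniformly smooth spaces.

These results leave open whether small *persistent* errors keep the iterates near the *solution*. For a demiclosed mapping one can pass from residuals to distances by weak compactness. For a closed mapping one cannot, since it may have approximate fixed points that are far from every solution and nearer than the solutions to the starting point.

In this paper we prove stability in distance for the whole class considered in [12]. Theorem 3.1(i) gives strong convergence without uniform smoothness, asymptotic regularity or boundedness of the solution set. Our main contribution is Theorem 3.1(ii), which makes the convergence uniform over all sufficiently small errors with known bounds. For a given target accuracy only finitely many evaluations have to be accurate, even if the family is uncountable. The others may be arbitrarily poor or may be skipped, and no stopping rule is needed. To our knowledge this is new even for one closed quasi-nonexpansive mapping in a Hilbert space.

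The key step is to round each iterate before evaluating the operators. Theorem 3.7 shows that some exact control of the evaluation points is necessary for every deterministic method. In particular, the scheme of [12] does not have this stability.

Our convergence argument follows the nested-set technique of [9, 14]. The use of finitely many local alternatives to gain uniformity is related to König's lemma and to proper representations in computable analysis [17]. The negative result uses a resisting oracle in the sense of [10].

## 2. Preliminaries

Throughout, $B$ is a real Banach space satisfying the following condition.

**(B)** $B$ is reflexive and strictly convex, its norm is Fréchet differentiable away from $0$, and it has the Kadec–Klee property: $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$.

Every uniformly smooth, strictly convex space with the Kadec–Klee property satisfies (B). Under (B) the normalized duality mapping $J:B\to B^*$ is a norm-to-norm continuous bijection. Put
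$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Then
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2\le(1+\|x\|^2)(1+\|y\|^2).\tag{2.1}$$
For a nonempty closed convex set $D$, the generalized projection $Proj_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$; see [1].

Let $C\subset B$ be nonempty, closed and convex. For $F:C\times C\to\mathbb R$, let $Sol(F)$ be the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. We use the standard conditions, for all $x,y,z\in C$:

- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;
- (R4) $F(x,\cdot)$ is convex and lower semicontinuous.

A mapping $T:C\to C$ is *closed* if its graph is norm closed. It is *uniformly asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$. It is *generalized asymptotically quasi-φ-nonexpansive* [11] if $Fix(T)\ne\emptyset$ and there are nonnegative null sequences $\{\mu_n\}$, $\{\xi_n\}$ such that
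$$\phi(\nu,T^nx)\le(1+\mu_n)\phi(\nu,x)+\xi_n,\qquad \nu\in Fix(T),\ x\in C,\ n\ge1.\tag{2.2}$$
We set $T^0=I$ and $\mu_0=\xi_0=0$. If all the constants vanish, $T$ is *quasi-φ-nonexpansive*, or *quasi-nonexpansive* in a Hilbert space.

**Definition 2.1.** Let $\rho>0$. A *$\rho$-rounding* of $C$ is a mapping $Q:C\to C$ such that $\|Qx-x\|\le\rho$ on $C$ and every point of $C$ has a neighborhood in $C$ on which $Q$ takes finitely many values.

The following lemmas will be used in Section 3.

**Lemma 2.2.** *For every $\rho>0$ there is a $\rho$-rounding of $C$.*

*Proof.* Metric spaces are paracompact [13]. Hence $C$ has a locally finite cover by nonempty relatively open sets of diameter at most $\rho$. Choose a point $c_V$ in each member $V$. For each $x$ choose a member $V$ containing $x$, and put $Qx=c_V$. ∎

If $C$ has a dense sequence $\{c_k\}$, one may simply let $Qx$ be the first $c_k$ with $\|x-c_k\|<\rho$.

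**Lemma 2.3** ([3, 15]; see [12, Lemma 2.5]). *Let $F$ satisfy (R1)–(R4) and let $r>0$. For each $x\in B$ there is a unique $w=W^{F,r}x\in C$ with*
$$rF(w,v)+\langle v-w,Jw-Jx\rangle\ge0,\qquad v\in C.$$
*The set $Sol(F)$ is closed and convex, and $\phi(\nu,W^{F,r}x)\le\phi(\nu,x)$ for $\nu\in Sol(F)$.*

**Lemma 2.4.** *If $\phi(v_n,x)\to0$ or $\phi(x,v_n)\to0$, then $v_n\to x$. The same holds for limits along filters.*

*Proof.* By (2.1), $\|v_n\|\to\|x\|$, so we may assume $x\neq0$. In the first case $\langle v_n,Jx\rangle\to\|x\|^2$. In the second case $\langle x,Jv_n\rangle\to\|x\|^2$. Šmulian's criterion [4, Chapter I] says that, at a point of Fréchet differentiability, asymptotically norming unit functionals converge in norm. Thus $Jv_n\to Jx$, and again $\langle v_n,Jx\rangle\to\|x\|^2$.

Every weak cluster point $v$ therefore satisfies $\|v\|\le\|x\|$ and $\langle v,Jx\rangle=\|x\|^2$. Strict convexity gives $v=x$, and the Kadec–Klee property gives $v_n\to x$. For fixed $x$, the sequential statement is equivalent to its ε–δ form, which applies to filters. ∎

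**Lemma 2.5** (cf. [11]). *If $T$ is closed and satisfies (2.2), then $Fix(T)$ is closed and convex.*

*Proof.* Closedness is immediate. Let $z$ lie between two fixed points $\nu,\nu'$. The function $\phi(\cdot,T^nz)-\phi(\cdot,z)$ is affine, so
$$\phi(z,T^nz)\le\mu_n\max\{\phi(\nu,z),\phi(\nu',z)\}+\xi_n\to0 .$$
Thus $T^nz\to z$ and $T(T^nz)\to z$, whence $Tz=z$. ∎

To avoid an a priori bound on the solutions we add one real variable. Fix $x_0\in B$ and put
$$K=\{(z,t)\in C\times\mathbb R:\|z\|^2\le t\},\qquad \Phi(z,t)=2\phi(z,x_0)+t-\|z\|^2 .$$
For $y,u\in B$ and $\theta\ge0$ put
$$H(y,u,\theta)=\{(z,t)\in K:\ \phi(z,u)-\phi(z,y)\le\theta(1+t)\}.$$
The defining inequality is affine in $(z,t)$, so this set is closed and convex. On $K$ we have $\Phi\ge2\phi(z,x_0)$ and $\Phi\ge t-\|z\|^2$. Hence the sublevel sets of $\Phi$ in $K$ are bounded.

Given an ultrafilter $\mathcal U$, "almost all" means "on a set belonging to $\mathcal U$". By reflexivity, a family in $B\times\mathbb R$ that is bounded on such a set has a weak limit along $\mathcal U$.

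**Lemma 2.6.** *Let $L\subset K$ be nonempty, closed and convex. Then $\Phi$ has a unique minimizer $(z^*,t^*)$ on $L$. Suppose that $(w_\alpha,s_\alpha)\in K$, that $\lim_{\mathcal U}\Phi(w_\alpha,s_\alpha)\le\min_L\Phi$, and that the weak limit of $(w_\alpha,s_\alpha)$ along $\mathcal U$ lies in $L$. Then $w_\alpha\to z^*$ in norm along $\mathcal U$.*

*Proof.* The function $\Phi$ is the sum of $\|z\|^2$ and a continuous affine function. A minimizer exists by weak compactness. Strict convexity determines $z^*$, and the minimum value then determines $t^*$.

If $(w,s)\in L$ is the weak limit, then
$$\min_L\Phi\ \ge\ \lim_{\mathcal U}\Phi(w_\alpha,s_\alpha)=\Phi(w,s)+\Big(\lim_{\mathcal U}\|w_\alpha\|^2-\|w\|^2\Big).$$
The bracket is nonnegative. So it is zero and $w=z^*$. Hence $\phi(w_\alpha,z^*)\to0$, and Lemma 2.4 applies. ∎

**Lemma 2.7.** *Let $\|Ju-Jv\|\le e$ and $\kappa=e(1+2\|u\|+e)$. Then $\kappa\le e(1+2\|v\|+3e)$ and*
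$$H(y,v,\theta)\subset H(y,u,\theta+\kappa)\subset H(y,v,\theta+2\kappa).$$

*Proof.* We have $|\|u\|-\|v\||\le e$, which gives the first assertion. For $(z,t)\in K$ we have $2\|z\|\le1+t$, so
$$|\phi(z,u)-\phi(z,v)|\le2e\|z\|+e(2\|u\|+e)\le\kappa(1+t).$$
Both inclusions follow. ∎

## 3. Main results

Let $\Omega$ be an arbitrary nonempty index set. For each $i\in\Omega$, let $F_i$ satisfy (R1)–(R4), and let $T_i:C\to C$ satisfy (2.2) with constants $\mu_{(n,i)},\xi_{(n,i)}$. The following parameters are fixed in advance:

- integers $n_{(j,i)}\ge0$ and numbers $\lambda_{(j,i)}$ with $\lim_j\lambda_{(j,i)}=0$ for each $i$ and
$$\lambda_{(j,i)}\ge\mu_{(n,i)}+\xi_{(n,i)}\quad\text{for }n=n_{(j,i)}\text{ and }n=n_{(j,i)}+1;$$
- numbers $r_{(j,i)}$ with $\inf_jr_{(j,i)}>0$ for each $i$;
- $\rho_j$-roundings $Q_j$ of $C$, where $\rho_j\to0$.

Such a choice is always possible, for instance with $n_{(j,i)}=j$. Write
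$$U^1_{(j,i)}=T_i^{\,n_{(j,i)}},\qquad U^2_{(j,i)}=T_i^{\,n_{(j,i)}+1},\qquad U^3_{(j,i)}=W^{F_i,r_{(j,i)}} .$$

A *run* with error bounds $\sigma_j\in[0,\infty)$ and $e_{(j,i)}\in[0,\infty]$ is any sequence of choices satisfying
$$
\begin{cases}
K_1=K,\\
(z_j,t_j)\in K_j,\quad \Phi(z_j,t_j)\le\min_{K_j}\Phi+\sigma_j,\\
x_j\in C,\quad\|x_j-z_j\|\le\sigma_j,\\
y_j=Q_jx_j,\\
u^l_{(j,i)}\in B,\quad\|Ju^l_{(j,i)}-JU^l_{(j,i)}y_j\|\le e_{(j,i)},\quad l=1,2,3,\\
\theta^l_{(j,i)}=\lambda_{(j,i)}(1+\|y_j\|^2)+e_{(j,i)}\big(1+2\|u^l_{(j,i)}\|+e_{(j,i)}\big),\\
K_{j+1}=K_j\cap\bigcap_{i:\,e_{(j,i)}<\infty}\ \bigcap_{l=1}^3H\big(y_j,u^l_{(j,i)},\theta^l_{(j,i)}\big).
\end{cases}\tag{3.1}
$$
The value $e_{(j,i)}=\infty$ means that the index $i$ is skipped at step $j$.

**Theorem 3.1.** *Let $B$ satisfy (B), and let $C\subset B$ be nonempty, closed and convex. For every $i\in\Omega$, let $F_i$ satisfy (R1)–(R4) and let $T_i:C\to C$ be closed and generalized asymptotically quasi-φ-nonexpansive. Assume that*
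$$S=\bigcap_{i\in\Omega}\big(Fix(T_i)\cap Sol(F_i)\big)\ne\emptyset .$$
*Fix $x_0\in B$ and parameters as above, and let $p=Proj_Sx_0$. Then (3.1) is well defined, and the following hold.*

*(i) If $\sigma_j\to0$ and $\liminf_je_{(j,i)}=0$ for each $i\in\Omega$, then $x_j\to p$ strongly. This remains true if $y_j=Q_jx_j$ is replaced by any $y_j\in C$ with $\|y_j-x_j\|\to0$.*

*(ii) For every $\varepsilon>0$ there are $N\in\mathbb N$, a finite set $\Lambda\subset\Omega$ and $\delta>0$ with the following property. Every run such that*
$$\sigma_j\le\delta\quad\text{and}\quad e_{(j,i)}\le\delta\qquad(j\le N,\ i\in\Lambda)\tag{3.2}$$
*satisfies $\|x_m-p\|\le\varepsilon$ at every step $m>N$ with $\sigma_m\le\delta$. The triple $(N,\Lambda,\delta)$ depends on $\varepsilon$, the problem and the fixed parameters, but not on the run.*

*Proof.* The argument has seven steps. Steps 2–5 are carried out under the hypotheses of (i), and they use only $\|y_j-x_j\|\to0$ about the points $y_j\in C$.

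**Step 1.** *The scheme is well defined.*

By Lemmas 2.3 and 2.5, $S$ is closed and convex, so $p$ exists. From (2.1), (2.2) and Lemma 2.3,
$$\phi(p,U^l_{(j,i)}y)-\phi(p,y)\le\lambda_{(j,i)}(1+\|y\|^2)(1+\|p\|^2),\qquad y\in C.\tag{3.3}$$
The first inclusion of Lemma 2.7 now shows, by induction, that in every run
$$(p,\|p\|^2)\in K_j,\qquad j\ge1.\tag{3.4}$$
Each $K_j$ is closed and convex, so $\Phi$ attains its minimum on it.

**Step 2.** *The sequence $\{x_j\}$ converges strongly.*

Let $(\bar x,\bar t)$ minimize $\Phi$ on $K_\infty=\bigcap_jK_j$. Then
$$\Phi(z_j,t_j)\le\Phi(\bar x,\bar t)+\sigma_j .$$
Along any free ultrafilter on $\mathbb N$, the weak limit of $(z_j,t_j)$ lies in every $K_k$. By Lemma 2.6, $z_j\to\bar x$ along every such ultrafilter. Hence $z_j\to\bar x$, and so $x_j\to\bar x$ and $y_j\to\bar x$.

**Step 3.** *The point $\bar x$ belongs to every $Fix(T_i)$.*

Fix $i$. In this step and the next, $j$ runs through a subsequence along which $e_{(j,i)}\to0$.

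Put $v^l_j=U^l_{(j,i)}y_j$. These points are bounded, by (3.3) and (2.1). Since $(\bar x,\bar t)\in K_{j+1}$, Lemma 2.7 gives
$$\phi(\bar x,v_j^l)\le\phi(\bar x,y_j)+\Big[\lambda_{(j,i)}(1+\|y_j\|^2)+2e_{(j,i)}\big(1+2\|v^l_j\|+3e_{(j,i)}\big)\Big](1+\bar t).$$
The right side tends to $0$. By Lemma 2.4,
$$v_j^l\to\bar x,\qquad l=1,2,3.\tag{3.5}$$
Since $v_j^2=T_iv_j^1$ and $T_i$ is closed, $T_i\bar x=\bar x$.

**Step 4.** *The point $\bar x$ belongs to every $Sol(F_i)$.*

By Lemma 2.3 and (R2),
$$r_{(j,i)}F_i(v,v_j^3)\le\langle v-v_j^3,Jv_j^3-Jy_j\rangle,\qquad v\in C.$$
The right side tends to $0$, so (R4) gives $F_i(v,\bar x)\le0$ for all $v\in C$.

Let $v_s=sv+(1-s)\bar x$ with $0<s<1$. Then
$$0=F_i(v_s,v_s)\le sF_i(v_s,v)+(1-s)F_i(v_s,\bar x)\le sF_i(v_s,v).$$
By (R3), $F_i(\bar x,v)\ge0$.

**Step 5.** *The limit is $p$.*

By (3.4),
$$2\phi(\bar x,x_0)\le\Phi(\bar x,\bar t)\le\Phi(p,\|p\|^2)=2\phi(p,x_0).$$
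Since $\bar x\in S$, we get $\bar x=p$ and $\bar t=\|p\|^2$. This proves (i). It also shows that, under the hypotheses of (i),
$$(p,\|p\|^2)\ \text{ minimizes }\Phi\text{ on }\ \textstyle\bigcap_jK_j.\tag{3.6}$$

**Step 6.** *Increasingly accurate runs determine an error-free run.*

Suppose that (ii) fails for some $\varepsilon>0$. Consider all triples $\alpha=(N_\alpha,\Lambda_\alpha,\delta_\alpha)$ with $N_\alpha\in\mathbb N$, $\Lambda_\alpha\subset\Omega$ finite and $0<\delta_\alpha\le1$. For each $\alpha$ there are a run, marked by the superscript $\alpha$, which satisfies (3.2) for this triple, and an index $m_\alpha$ with
$$m_\alpha>N_\alpha,\qquad\sigma^\alpha_{m_\alpha}\le\delta_\alpha,\qquad\|x^\alpha_{m_\alpha}-p\|>\varepsilon.\tag{3.7}$$
The sets $\{\alpha:N_\alpha\ge N,\ \Lambda_\alpha\supset\Lambda,\ \delta_\alpha\le\delta\}$ have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing all of them. For each fixed $j$ and $i$, both $\sigma_j^\alpha$ and $e^\alpha_{(j,i)}$ tend to $0$ along $\mathcal U$.

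We construct points $\hat y_1,\hat y_2,\dots$ of $C$ such that, for each $k$,
$$y_k^\alpha=\hat y_k\quad\text{for almost all }\alpha.\tag{3.8}$$
Equality is needed here, because the mappings $T_i$ may be discontinuous.

Suppose that $\hat y_k$ has been constructed for all $k<j$. Put
$$\hat v^l_{(k,i)}=U^l_{(k,i)}\hat y_k,\qquad \hat\theta_{(k,i)}=\lambda_{(k,i)}(1+\|\hat y_k\|^2),$$
$$L_j=K\cap\bigcap_{k<j}\ \bigcap_{i\in\Omega}\ \bigcap_{l=1}^3H\big(\hat y_k,\hat v^l_{(k,i)},\hat\theta_{(k,i)}\big).$$
In particular $L_1=K$. By (3.3), $L_j$ is nonempty. We claim:

(a) $L_j\subset K_j^\alpha$ for almost all $\alpha$.

(b) If $(w_\alpha,s_\alpha)$ is a bounded family with $(w_\alpha,s_\alpha)\in K_j^\alpha$ for almost all $\alpha$, then its weak limit belongs to $L_j$.

For almost all $\alpha$, the finitely many equalities (3.8) with $k<j$ hold simultaneously. For such $\alpha$, the first inclusion of Lemma 2.7 applies to every constraint defining $K_j^\alpha$, however large its error bound is. This proves (a).

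For (b), the weak limit lies in $K$. Fix $k<j$, $i\in\Omega$ and $l$. For almost all $\alpha$, the index $i$ is used at step $k$, and the second inclusion of Lemma 2.7 gives
$$\phi(w_\alpha,\hat v^l_{(k,i)})-\phi(w_\alpha,\hat y_k)-\hat\theta_{(k,i)}(1+s_\alpha)
\le2e^\alpha_{(k,i)}\big(1+2\|\hat v^l_{(k,i)}\|+3e^\alpha_{(k,i)}\big)(1+s_\alpha).$$
The right side tends to $0$. The left side is a fixed continuous affine function of $(w_\alpha,s_\alpha)$. So the weak limit satisfies the constraint with indices $k,i,l$, and (b) follows.

Let $(\hat z_j,\hat t_j)$ minimize $\Phi$ on $L_j$. By (a),
$$\Phi(z_j^\alpha,t_j^\alpha)\le\min_{L_j}\Phi+\delta_\alpha\quad\text{for almost all }\alpha .$$
By (b) and Lemma 2.6, $z_j^\alpha\to\hat z_j$ in norm along $\mathcal U$. Hence also $x_j^\alpha\to\hat z_j$.

The rounding $Q_j$ takes finitely many values near $\hat z_j$. Since $\mathcal U$ is an ultrafilter, one of these values equals $Q_jx_j^\alpha$ for almost all $\alpha$. Call it $\hat y_j$. Then (3.8) holds for $k=j$, and $\|\hat y_j-\hat z_j\|\le\rho_j$. The induction is complete.

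**Step 7.** *Assertion (ii) holds.*

The sets $L_j$, their minimizers $(\hat z_j,\hat t_j)$ and the points $\hat y_j$ form an error-free run of the kind allowed in (i). By (3.6), $(p,\|p\|^2)$ minimizes $\Phi$ on $L=\bigcap_jL_j$.

Let $(w_\alpha,s_\alpha)=(z^\alpha_{m_\alpha},t^\alpha_{m_\alpha})$. By (3.4) and (3.7),
$$\Phi(w_\alpha,s_\alpha)\le\Phi(p,\|p\|^2)+\delta_\alpha .$$
For each fixed $j$ we have $m_\alpha\ge j$, and hence $(w_\alpha,s_\alpha)\in K_j^\alpha$, for almost all $\alpha$. By (b), the weak limit belongs to $L$. Lemma 2.6 gives $w_\alpha\to p$, and therefore $x^\alpha_{m_\alpha}\to p$ along $\mathcal U$. This contradicts (3.7). ∎

For a common error level we obtain convergence with no coupling between that level and the number of steps.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $E(j,\delta)$ be the supremum of $\|x_j-p\|$ over all runs whose error bounds are all at most $\delta$. Then*
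$$\lim_{j\to\infty,\ \delta\downarrow0}E(j,\delta)=0 .$$

*Proof.* Such runs satisfy (3.2) once their error level is small enough. ∎

**Remark 3.3.** (1) For quasi-φ-nonexpansive mappings one may take $n_{(j,i)}=0$ and $\lambda_{(j,i)}=0$. If, in addition, there are no errors and $y_j=x_j$, then $t_j=\|z_j\|^2$, and (3.1) is an ordinary shrinking projection method.

(2) The limit in [12] is $Proj_Sx_1$ with $x_1=Proj_Cx_0$. It is obtained here by starting from $x_1$. The scheme printed in [12] poses the regularized equilibrium problems on the current shrinking set, whereas we pose them on $C$. That scheme also uses the numbers $\sup_{\nu\in S}\phi(\nu,x_j)$, which (3.1) does not need.

(3) The numbers $N$ and $\delta$ must depend on the problem. Take $C=[0,1]$, $F=0$ and $x_0=1$. The mappings $I$ and $(1-\gamma)I$ have $p=1$ and $p=0$ respectively. Yet any finitely many of their powers differ by less than $\delta$ when $\gamma>0$ is small.

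Under the additional assumptions of [12], the three constraints for each index can be replaced by the single mean-value constraint used there.

**Corollary 3.4.** *In Theorem 3.1, suppose also that $B$ is uniformly smooth and that every $T_i$ is uniformly asymptotically regular. Let $n_{(j,i)}=j$, and let $a_{(j,i)}\in(0,1)$ be fixed numbers with $\liminf_ja_{(j,i)}(1-a_{(j,i)})>0$ for each $i$. Then (i) and (ii) remain true when the three operators $U^l_{(j,i)}$ in (3.1) are replaced by*
$$U_{(j,i)}=J^{-1}\big((1-a_{(j,i)})JT_i^j+a_{(j,i)}JW^{F_i,r_{(j,i)}}\big).$$

*Proof.* Convexity of the squared dual norm gives (3.3) for $U_{(j,i)}$. Only (3.5) needs a new argument. Keep the notation $v_j^l$ of Step 3. These points are bounded, and that step now gives $U_{(j,i)}y_j\to\bar x$.

The space $B^*$ is uniformly convex. By Xu's inequality [18], on each ball of $B^*$ there is a continuous strictly increasing $g$ with $g(0)=0$ and
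$$\|(1-a)f+af'\|^2\le(1-a)\|f\|^2+a\|f'\|^2-a(1-a)g(\|f-f'\|),\qquad a\in[0,1].$$
With (3.3) this yields
$$a_{(j,i)}(1-a_{(j,i)})\,g(\|Jv_j^1-Jv_j^3\|)\le\phi(p,y_j)-\phi(p,U_{(j,i)}y_j)+o(1)\to0 .$$
Thus $Jv_j^1-Jv_j^3\to0$. Their convex combination $JU_{(j,i)}y_j$ tends to $J\bar x$, so both sequences tend to $J\bar x$. Lemma 2.4 gives $v_j^1\to\bar x$ and $v_j^3\to\bar x$. Uniform asymptotic regularity gives $v_j^2\to\bar x$. ∎

We next apply the theorem to variational inequalities.

**Corollary 3.5.** *Let $B$ satisfy (B), and let $A_i:C\to B^*$, $i\in\Omega$, be monotone and hemicontinuous. Suppose that*
$$S=\{x\in C:\langle y-x,A_ix\rangle\ge0\ \text{for all }y\in C,\ i\in\Omega\}$$
*is nonempty. Then (i) and (ii) of Theorem 3.1 hold for (3.1) with $T_i=I$ and $F_i(x,y)=\langle y-x,A_ix\rangle$.*

*Proof.* Conditions (R1) and (R4) are clear. Monotonicity gives (R2), and hemicontinuity gives (R3). ∎

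The last two results concern Hilbert spaces. The errors in (3.1) are errors in powers of $T_i$. An error made at every single application of $T_i$ may be amplified exponentially in $j$, and without any bound in $i$. For Lipschitz mappings this does no harm, because (3.2) involves only finitely many pairs $(j,i)$.

**Theorem 3.6.** *In Theorem 3.1, let $B$ be a Hilbert space and let each $T_i$ be Lipschitz with constant $\ell_i\ge1$. For $\beta>0$, let $\tilde T_i:C\to C$ be arbitrary mappings with $\|\tilde T_ix-T_ix\|\le\beta$ on $C$. In (3.1) take $\sigma_j=\beta$ and*
$$u^1_{(j,i)}=\tilde T_i^{\,n_{(j,i)}}y_j,\qquad u^2_{(j,i)}=\tilde T_iu^1_{(j,i)},\qquad e_{(j,i)}=\sqrt\beta+\beta\sum_{k=0}^{n_{(j,i)}}\ell_i^k .$$
*Let $u^3_{(j,i)}$ be any $u\in C$ such that*
$$r_{(j,i)}F_i(u,v)+\langle v-u,u-y_j\rangle\ge-\beta,\qquad v\in C.$$
*Then for every $\varepsilon>0$ there are $N$ and $\beta_0>0$ such that $\|x_j-p\|\le\varepsilon$ for all $j>N$, all $\beta\le\beta_0$ and all such choices.*

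*Proof.* Induction gives $\|\tilde T_i^ny-T_i^ny\|\le\beta\sum_{k<n}\ell_i^k$.

Let $w=U^3_{(j,i)}y_j$. Test the inequality for $u$ with $v=w$, test the inequality for $w$ with $v=u$, and add. By (R2), $\|u-w\|^2\le\beta$.

So these choices form a run. For the triple $(N,\Lambda,\delta)$ of Theorem 3.1(ii), condition (3.2) holds whenever $\beta$ is small enough. ∎

In (3.1) the iterate $x_j$ is inexact, but the operators are applied precisely at the rounded point $y_j$. We finally show that some such control is indispensable.

Let $b_0,b_1,\dots$ be the standard basis of $\ell^2$, let $C$ be the closed unit ball, and let $x_0=b_0$. Let $\mathcal T$ be the class of closed, uniformly asymptotically regular, quasi-nonexpansive mappings $T:C\to C$. With $F=0$, each of them satisfies all the hypotheses of [12, Theorem 3.1].

A *method* is a deterministic rule that is given a number $\delta>0$ and proceeds as follows. At step $k$ it uses the previous answers to choose $q_k\in C$ and an integer $n_k\ge1$. It then receives a point $q_k'\in C$ with $\|q_k'-q_k\|\le\delta$, together with approximations within $\delta$ of $Tq_k',\dots,T^{n_k}q_k'$. Finally it outputs a point $x_k$.

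The method is *stable at $T$* if $x_k\to Proj_{Fix(T)}x_0$ as $k\to\infty$ and $\delta\downarrow0$ jointly, uniformly over all admissible answers. If one always has $q_k'=q_k$, then Corollary 3.2 provides a method that is stable at every $T\in\mathcal T$.

**Theorem 3.7.** *When $q_k'$ may differ from $q_k$ as described, no method is stable at every $T\in\mathcal T$.*

*Proof.* Suppose that such a method exists.

**Step 1.** *We record a sequence of finite runs.*

For $m\ge1$ put
$$d_m=\frac{b_0+b_m}{\sqrt2},\qquad R_m=\{sd_m:0<s\le1\},\qquad V_mx=\|x\|d_m .$$
The mapping $V_m$ is continuous and idempotent, with fixed point set $R_m\cup\{0\}$. For $0\le s\le1$,
$$\|V_mx-sd_m\|=|\|x\|-s|\le\|x-sd_m\| .$$
Thus $V_m\in\mathcal T$. Its fixed point nearest to $x_0$ is $d_m/\sqrt2$, which has norm $1/\sqrt2$. By stability there are $\delta_m\in(0,1/m]$ and $k_m\ge m$ such that $\|x_{k_m}\|>1/2$ for all answers admissible for $V_m$ at level $\delta_m$.

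For $m=1,2,\dots$ in turn, run the method for $k_m$ steps at level $\delta_m$, and let $A_m$ be the finite set of the points $q_k'$ used. Choose these points outside
$$\{0\}\cup\bigcup_{l\ge1}R_l\cup A_1\cup\dots\cup A_{m-1}.$$
This set is σ-compact, so its complement is dense in $C$ by Baire's theorem. Report $V_mq_k'$ as the value of every requested power.

Let $M_m$ be the largest exponent requested in the $m$th run. Put
$$\gamma_m=\frac{\delta_m}{2M_m}\in(0,1/2],\qquad Z_m=R_m\cup A_m .$$
The sets $Z_m$ are pairwise disjoint and relatively closed in $C\setminus\{0\}$.

**Step 2.** *We define one mapping $T$.*

Write $\ell^2$ as an orthogonal sum of infinite-dimensional closed subspaces $X_m$, $m\ge1$. Let $g_m:[0,\infty)\to X_m$ run along quarter circles through the successive vectors of an orthonormal basis of $X_m$. Then $g_m$ is continuous, $\|g_m(s)\|=1$, and $g_m(s)\rightharpoonup0$ as $s\to\infty$.

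On $G=C\setminus(\{0\}\cup\bigcup_mZ_m)$ define
$$g(x)=\sum_{m\ge1}2^{-m/2}\,g_m\big(1/\operatorname{dist}(x,Z_m)\big).$$
The series converges uniformly, so $g$ is continuous on $G$. Also $\|g(x)\|=1$. Put
$$T0=0,\qquad Tx=(1-\gamma_m)\|x\|d_m\quad(x\in Z_m),\qquad Tx=\tfrac12\|x\|g(x)\quad(x\in G).$$
For $x\ne0$ we have $0<\|Tx\|<\|x\|$. Hence $Fix(T)=\{0\}$ and $T$ is quasi-nonexpansive.

**Step 3.** *The mapping $T$ is closed.*

Let $v_k\to v$ and $Tv_k\to w$. If $v=0$, then $w=0$. Otherwise, after passing to a subsequence, one of three cases occurs.

- All $v_k$ lie in one set $Z_m$. Then $v\in Z_m$ and $w=Tv$.
- We have $v_k\in Z_{m_k}$ with $m_k\to\infty$. Then $\langle Tv_k,b_{m_k}\rangle\ge\|v_k\|/(2\sqrt2)$. This is impossible, since $\{Tv_k\}$ converges in norm.
- All $v_k$ lie in $G$. If $v\in G$, then $w=Tv$ by continuity of $g$. If $v\in Z_m$, the $X_m$-components of $Tv_k$ tend weakly to $0$, while their norms tend to $2^{-1-m/2}\|v\|>0$. This is again impossible.

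**Step 4.** *The mapping $T$ is uniformly asymptotically regular.*

Let $x\ne0$, and let $k\in\{0,1,\dots,\infty\}$ be the first time at which $T^kx\notin G$. For $n\le k$ we have $\|T^nx\|\le2^{-n}$, so $\|T^{n+1}x-T^nx\|\le2^{1-n}$.

For $n>k$ the orbit stays in one segment $R_m$, and
$$\|T^{n+1}x-T^nx\|\le2^{-k}\gamma_m(1-\gamma_m)^{n-k}\le\frac{2^{-k}}{n-k+1}\le\frac1{n+1}.$$
Thus $T\in\mathcal T$.

**Step 5.** *The method is not stable at $T$.*

For $q\in A_m$ and $1\le n\le M_m$,
$$\|T^nq-V_mq\|=\big(1-(1-\gamma_m)^n\big)\|q\|\le n\gamma_m\le\delta_m .$$
So the answers of the $m$th recorded run are also admissible for $T$ at level $\delta_m$. The output of that run at step $k_m$ has norm greater than $1/2$. Since $k_m\to\infty$, $\delta_m\to0$ and $Proj_{Fix(T)}x_0=0$, this contradicts stability at $T$. ∎

**Remark 3.8.** A scheme that applies the powers of $T$ directly to an inexactly computed projection is a method in the above sense: $q_k$ is the exact projection and $q_k'$ is the computed one. Theorem 3.7 therefore applies to the scheme of [12], however its constraints are relaxed according to the error level. It also shows that Theorem 3.1(ii) becomes false if every $Q_j$ is replaced by the identity, although Theorem 3.1(i) remains true.
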